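# Which pointwise sampling rules are stepwise uncertainty reduction strategies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sequential designs for Gaussian process models evaluate the point that maximizes an index computed from the posterior mean and standard deviation σ at that point. One of them, expected improvement, is known to be a stepwise uncertainty reduction (SUR) strategy: it minimizes the expected value, one step ahead, of a functional of the posterior distribution. We ask which other pointwise rules have this property. Evaluations are exact and are chosen among finitely many candidates. The functional is arbitrary, provided that its sampling criterion is analytic in the parameters of the model, and it only has to select the same points as the rule. We prove that the index must then be, locally and up to an increasing transformation, of the form $\sigma^p h$ or $h+p\log\sigma$, where $h$ solves the heat equation. Conversely, we give explicit functionals when $h$ is a Gaussian average. It follows that upper confidence bounds, the straddle rule and the contour criteria of Bichon et al. and Ranjan et al. come from no such functional, whereas the U rule of reliability analysis does. Among continuous improvement criteria, only the expected improvement of the process, or of an exponential of it, qualifies.

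## 1 Introduction

Sequential designs based on a Gaussian process $\xi$ are commonly divided into two families. A *pointwise rule* selects
$$X_{n+1}\in\operatorname*{argmax}_x\ a\big(m_n(x),\sigma_n^2(x)\big),\tag{1.1}$$
where $m_n$ and $\sigma_n^2$ are the posterior mean and variance, and the *index* $a$ may depend on past observations. Upper confidence bounds [21] and many criteria for contour estimation [3, 5, 11, 17] are of this type. A *stepwise uncertainty reduction* (SUR) strategy starts instead, following DeGroot [10], from a functional $\mathcal H$ of the whole posterior distribution $\mathrm P_n^\xi$, and selects
$$X_{n+1}\in\operatorname*{argmin}_x\ \mathrm E_{n,x}\,\mathcal H\big(\mathrm P^\xi_{n+1}\big).\tag{1.2}$$
The two families are compared in [2].

They overlap. Expected improvement (EI) [15] is a pointwise rule, and it is also the SUR strategy for the expected gap between $\max\xi$ and the best known value [1, 7]. This second description is how Bect, Bachoc and Ginsbourger [1] bring EI within their supermartingale theory and prove its consistency for every continuous Gaussian process. Their framework accepts functionals of almost any kind. One could therefore hope that other pointwise rules, perhaps all of them, have a hidden functional too. This paper determines the form that such a rule must have.

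Earlier work mostly goes from functionals to criteria. Familiar criteria have been recovered from utilities or losses [13, 14, 16] and from variational approximations [6], sometimes with a loss that changes at every step. The closest converse results that we know are in economics. Chipman [9] characterized by the heat equation the mean–variance indices that are expected utilities under normal laws. This covers functionals that depend only on the observed value. Frankel and Kamenica [12] characterized the measures of information that come from decision problems, using invariance under the order of observations. Bikhchandani and Segal [4] showed that transitive regret-based preferences reduce to expected utility.

Two features set our question apart. The functional may depend on all posterior means and covariances. Moreover, only the *selected points* in (1.1) and (1.2) have to agree, so the values of the two criteria can be related in a way that changes with the posterior. These freedoms matter. If the coordinates of $\xi$ are independent, every index is generated by the sum of the indices of the unobserved points. We show that this flexibility disappears once correlations are allowed.

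Our main result, Theorem 3.1, says that after an increasing transformation the index is locally
$$\sigma^p\,h(m,\sigma^2)\quad\text{or}\quad h(m,\sigma^2)+p\log\sigma,\qquad\text{with }\ \partial_vh=\tfrac12\partial_m^2h .$$
Theorem 4.5 then compares two orders of observation and singles out EI among improvement criteria. The table lists some consequences. There $T$ is a threshold, $M$ is the best observed value, and $Y\sim\mathcal N(m,\sigma^2)$.

| Rule | Index | SUR? |
|---|---|---|
| Upper confidence bound [21] | $m+\gamma\sigma$, $\gamma\ne0$ | no |
| Straddle [5] | $\gamma\sigma-\lvert m-T\rvert$, $\gamma>0$ | no |
| Contour criteria [3, 17] | $\mathrm E(\gamma^q\sigma^q-\lvert Y-T\rvert^q)_+$, $\gamma>0$, $q=1,2$ | no |
| Generalized EI [18] | $\mathrm E(Y-M)_+^q$, $q>0$ | only for $q=1$ |
| EI with an offset | $\mathrm E(Y-M-\gamma)_+$, $\gamma>0$ | no |
| U rule [11] | $-\lvert m-T\rvert/\sigma$ | yes |
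| Targeted mean square error [8] | $\sigma^2\,\mathrm E\,e^{-\gamma(Y-T)^2}$, $\gamma>0$ | yes, with a signed functional |

The results have the following limits. Evaluations are exact, as in the treatment of EI in [1]. The negative statements concern functionals whose sampling criterion is analytic in the mean and covariance. The necessary condition involves local solutions of the heat equation, while the converse uses solutions that are Gaussian averages. Finally, the probability of improvement with a moving target is only partly settled (Remark 4.6).

Section 2 sets up the model and derives a differential identity satisfied by all SUR criteria. Section 3 contains the classification, and Section 4 applies it. Two technical lemmas are proved in the appendix.

## 2 Preliminaries: pointwise rules and SUR criteria

### 2.1 Model

**Standing assumptions 2.1.**

i) The set of candidate points is $\mathbb X=\{1,\dots,d\}$.

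ii) Evaluations are exact.

iii) The law $\nu=\mathcal N(m,K)$ of $\xi$ is *non-degenerate*: $K$ is positive definite.

Some assumption like iii) is needed, because (1.2) cannot distinguish perfectly correlated points. Already in [1, Section 4.4], EI has to be modified for degenerate processes.

We write $v_x=\sigma_x^2=K_{xx}$, and $\phi,\Phi$ for the standard normal density and distribution function. An *uncertainty functional* is a measurable real function $\mathcal H$ on the Gaussian measures on $\mathbb R^d$, degenerate ones included. We require neither non-negativity nor the supermartingale property of [1], which makes the negative results stronger. The *sampling criterion* is
$$J_x(\nu)=\mathrm E\,\mathcal H\big(\nu(\,\cdot\mid\xi(x))\big),\qquad \xi\sim\nu .$$

**Definition 2.2.** The functional is *regular* if, for each $x$, the function $(m,K)\mapsto\mathrm E|\mathcal H(\nu(\cdot\mid\xi(x)))|$ is locally bounded and $J_x$ is real-analytic on the set of non-degenerate laws.

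Three of the four functionals in [1] are regular: the integrated Bernoulli variance, the variance of the excursion volume and the EI functional. Up to a term common to all $x$, their criteria are explicit in univariate and bivariate normal distribution functions. The knowledge gradient functional is not covered.

An *index* is a non-constant real-analytic function $a(m,v)$ on a connected open set $\Omega\subset\mathbb R\times(0,\infty)$. For any function on $\Omega$, a subscript $x$ denotes its value at $(m_x,v_x)$.

**Definition 2.3.** The functional $\mathcal H$ *generates* the index $a$ if $\operatorname{argmin}_xJ_x(\nu)\subset\operatorname{argmax}_xa_x$ for every non-degenerate $\nu$ with all $(m_x,v_x)\in\Omega$.

**Remark 2.4.** These definitions apply at any step of a design. Fix the past observations and let $\mathbb X$ be the set of remaining candidates. As the prior varies, their conditional law ranges over all non-degenerate laws. In Theorem 3.1, both $a$ and $\mathcal H$ may therefore depend on the step number and on the past observations.

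**Remark 2.5.** Suppose that, on a compact metric space, a functional ranks the points in the same order as an index. Choose points $x_1,\dots,x_d$, continuous functions with $\psi_i(x_j)=\mathbf 1_{i=j}$, and a continuous Gaussian process $\xi_0$ vanishing at these points. Restrict the functional to the laws of $\xi_0+\sum_i\zeta_i\psi_i$, with $\zeta$ Gaussian and independent of $\xi_0$. This gives a functional on $d$ points that generates the index. Our negative results thus extend to such spaces whenever this restriction is regular.

### 2.2 A differential identity

We use the natural parameters $P=K^{-1}$ and $\theta=Pm$, treating $P_{xy}=P_{yx}$ as a single coordinate. For $x\neq y$, set
$$D_x=\frac{\partial}{\partial\theta_x},\qquad W_{xy}=\frac{\partial}{\partial P_{xy}}+m_xD_y+m_yD_x,\qquad L_{xy}=D_xD_y+W_{xy}.$$
Differentiating $K=P^{-1}$ and $m=K\theta$ gives
$$D_xm_j=K_{xj},\qquad D_xK=0,\qquad W_{xy}m_j=0,\qquad W_{xy}v_j=-2K_{xj}K_{yj}.\tag{2.1}$$

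**Proposition 2.6.** Under the local boundedness condition of Definition 2.2, $L_{xy}(J_x-J_y)=0$ in the sense of distributions, for all $x\ne y$.

*Proof.* Let $\mathcal Z=\int\exp(\theta^\top f-f^\top Pf/2)\,df$. Given $\xi(x)=z$, the other coordinates have natural parameters $\theta_{-x}-zP_{-x,x}$ and $P_{-x,-x}$. Hence, for some measurable function $\hat H$,
$$\mathcal Z J_x=\int e^{\theta_xz-P_{xx}z^2/2}\,\hat H\big(z,\ \theta_{-x}-zP_{-x,x},\ P_{-x,-x}\big)\,dz .$$
For fixed $z$, the operator $D_x$ multiplies the integrand by $z$, and $\partial/\partial P_{xy}+zD_y$ annihilates it. By Fubini's theorem, $\partial/\partial P_{xy}+D_xD_y$ annihilates $\mathcal ZJ_x$. It also annihilates $\mathcal Z$, and $D_x\log\mathcal Z=m_x$. Therefore $L_{xy}J_x=0$, and by symmetry $L_{xy}J_y=0$. ∎

The following functions on $\Omega$ will be used throughout:
$$b=\partial_ma,\qquad w=vb,\qquad \rho=vb^2,\qquad s=v\,\partial_m^2a,\qquad A=v\,(\partial_m^2a-2\partial_va).$$
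Replacing $a$ by $f(a)$ replaces $\rho$ by $f'^2\rho$, and $A$ by $f''\rho+f'A$.

**Remark 2.7.** Suppose that $J_x=C(\nu)-a_x$, which is how EI is identified in [1]. Then Proposition 2.6 reads $K_{xy}(A_x-A_y)=0$, so $A$ is constant. The work in the next section comes from assuming only that the selected points agree.

## 3 Pointwise rules that are SUR strategies

### 3.1 General results

Call $h(m,v)$ *caloric* if $\partial_vh=\frac12\partial_m^2h$.

**Theorem 3.1.** Let $d\ge6$, and suppose that a regular functional generates the index $a$. Then every point of a dense open subset of $\Omega$ has a neighborhood on which
$$f(a)=\sigma^ph\qquad\text{or}\qquad f(a)=h+p\log\sigma,\tag{3.1}$$
for some analytic $f$ with $f'>0$, some $p\in\mathbb R$ and some caloric $h$.

For the converse, let $u$ be measurable with at most exponential growth. Its Gaussian average $u_*(m,v)=\int u(m+\sigma y)\phi(y)\,dy$ is analytic and caloric. For a Gaussian measure $\nu$, let $O(\nu)=\{x:v_x=0\}$, and let $\Delta(\nu)$ be the determinant of the covariance matrix of the other coordinates.

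**Proposition 3.2.** The indices $u_*+p\log\sigma$ and $\pm\sigma^pu_*$ are generated, respectively, by the regular functionals
$$\frac p2\log\Delta(\nu)-\sum_{x\in O(\nu)}u(m_x)\qquad\text{and}\qquad \mp\,\Delta(\nu)^{-p/2}\prod_{x\in O(\nu)}u(m_x),$$
both set to $0$ when $\Delta(\nu)=0$. The first does so at every step of the design. The second does so at the first step, and almost surely at every step if $u>0$ almost everywhere.

*Proof.* Observing a new point $x$ adds it to $O(\nu)$ and divides $\Delta(\nu)$ by $v_x$. The criteria are therefore $\mathcal H(\nu)-(u_*+p\log\sigma)_x$ and $\mathcal H(\nu)\,(\sigma^pu_*)_x$. ∎

For constant $u$, this is the classical link between sampling at the largest variance and maximum entropy sampling [19].

### 3.2 The sampling criterion near a tie

Fix a base point of $\Omega$ where $b\ne0$. Let $\nu_0$ be the law with independent coordinates that all have this mean and variance. We work in a small neighborhood of $\nu_0$, convex in the analytic coordinates $(a_1,\dots,a_d,K)$. Near the base point, $(a,v)$ are coordinates on $\Omega$.

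Introduce an extra variable $c$, and define the *tie sets*
$$\mathbb T_S=\{(\nu,c):\ a_x=c\ \text{ for all }x\in S\},\qquad \mathbb T=\mathbb T_{\mathbb X}.$$
We also view $\mathbb T$ as a set of laws. On each tie set, $c$ and all the entries of $K$ vary freely. *Generic* means "in a dense open subset".

Call a family $(J_x)$ of analytic functions near $\nu_0$ *admissible* if, for all $x\ne y$, we have $L_{xy}(J_x-J_y)=0$, and $J_x=J_y$ wherever $a_x=a_y$.

**Lemma 3.3.** The criteria of a regular functional that generates $a$ are admissible. Every admissible family can be written as $J_x(\nu)=F(\nu,a_x)$, with $F(\nu,c)$ analytic.

*Proof.* By continuity, $J_x=J_y$ on the part of the hyperplane $\{a_x=a_y\}$ where these two indices exceed all the others. Analyticity extends this to the whole hyperplane. Together with Proposition 2.6, this proves the first claim.

For the second, the quotients $(J_x-J_1)/(a_x-a_1)$, $x\ge2$, are analytic, and two of them agree when their indices agree. By induction, the successive divided differences are analytic. Newton's interpolation formula gives $F$. ∎

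From now on, a prime denotes $\partial/\partial c$, the operators $D_x,W_{xy},L_{xy}$ act at fixed $c$, and $Q=F'$. To first order near $\mathbb T$, we have $J_x-J_y=Q\cdot(a_x-a_y)$. The next lemma, proved in Appendix A.1, says that this first-order term cannot be absent.

**Lemma 3.4.** Let $(J_x)$ be admissible, with $Q=0$ on $\mathbb T$. Then $J_1=\dots=J_d$ in each of the following cases:

i) $J_x\le J_y$ for all $y$ whenever $x$ is the unique maximizer of the index;

ii) at the base point, $\rho$ has a non-zero derivative along the level curve of $a$.

We also need a linear algebra fact. Its proof uses two spanning trees, a standard device for plane frameworks with prescribed directions (see [22]).

**Lemma 3.5.** Let $|S|\ge4$. At a generic point of $\mathbb T_S$, if real numbers $\delta_x,g_x$ satisfy
$$K_{xy}(\delta_x-\delta_y)+w_xg_y-w_yg_x=0\qquad\text{for all }x\ne y\text{ in }S,$$
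then $\delta_x$ and $g_x/w_x$ do not depend on $x\in S$.

*Proof.* It suffices to treat $S=\{1,2,3,4\}$. With $k_{xy}=K_{xy}/(w_xw_y)$ and $\gamma_x=g_x/w_x$, the system is $k_{xy}(\delta_x-\delta_y)=\gamma_x-\gamma_y$. These are six equations in the six unknowns $\delta_x-\delta_1$ and $\gamma_x-\gamma_1$. Their determinant is a polynomial in the free variables $k_{xy}$.

Take $k=0$ along the path $1,2,3,4$ and $k=1$ along the path $2,4,1,3$. The first path forces $\gamma$ to be constant, and the second then forces $\delta$ to be constant. So the polynomial is not zero. ∎

### 3.3 Proof of Theorem 3.1

The idea is that a tie between many points gives one equation for each pair, whereas the derivatives of $F$ enter through only two unknowns for each point. This first yields a semilinear heat equation for the index. Differentiating once more shows that the equation is linear.

Condition (3.1) says exactly that, after an increasing transformation of $a$, the function $A$ is affine in $a$. Indeed, $A=-pa$ means that $\sigma^{-p}a$ is caloric, and $A=-p$ means that $a-p\log\sigma$ is caloric.

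If $b\equiv0$, then $f(a)=\pm\log\sigma$ near a generic point. Otherwise, a generic base point has $b\ne0$ and satisfies one of two conditions: either $\rho$ is locally a function of $a$, or condition ii) of Lemma 3.4 holds. The $J_x$ do not all coincide, by Definition 2.3. By Lemma 3.4 i) and analyticity, $Q\ne0$ at generic points of $\mathbb T$.

**a) A relation along level curves.** The chain rule and (2.1) give
$$L_{xy}\big[F(\nu,a_x)\big]=L_{xy}F+K_{xy}\big(QA_x+Q'\rho_x+b_xD_xQ\big)+w_xD_yQ,\tag{3.2}$$
where the right side is evaluated at $c=a_x$. Exchange $x$ and $y$, subtract, and apply Lemma 3.5. At generic points of $\mathbb T_S$, $|S|\ge4$, there are numbers $\kappa,\delta$ such that
$$D_xQ=\kappa w_x,\qquad QA_x+(Q'+\kappa)\rho_x=\delta\qquad(x\in S).\tag{3.3}$$

Take $S=\mathbb X$. If $\rho$ is a function of $a$, then so is $A$. Solving $f''\rho+f'A=0$ makes $f(a)$ caloric, and the proof is finished in this case.

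Assume condition ii) from now on, so that $\rho_x\ne\rho_y$ at a tie with $v_x\ne v_y$. By (3.3) and continuity, any three points of a level curve have collinear images under $(\rho,A)$. Hence $A=\alpha(a)\rho+\beta(a)$ with $\alpha,\beta$ analytic. Replacing $a$ by $f(a)$, where $f''+\alpha f'=0$ and $f'>0$, and renaming $\beta$, we may assume that
$$A=\beta(a).\tag{3.4}$$
It remains to prove that $\beta$ is affine.

With this normalization, (3.3) forces $\kappa=-Q'$. Define
$$V_x=D_x+w_x\,\partial_c,\qquad R_x=V_xQ .$$
We have shown that $R_x=0$ on $\mathbb T_S$ whenever $x\in S$ and $|S|\ge4$.

**b) The next order.** Let $|S|\ge5$ and $x\in S$. The function $R_x$ vanishes on $\mathbb T_{S\setminus\{j\}}$ for every $j\in S\setminus\{x\}$. In the coordinates $(a_1-c,\dots,a_d-c,c,K)$, this leaves only one partial derivative that can be non-zero on $\mathbb T_S$:
$$dR_x=\eta_x\,d(a_x-c).\tag{3.5}$$
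We have $V_y(a_x-c)=b_xK_{xy}-w_y$ and $[V_y,V_x]=K_{xy}(s_x-s_y)\,\partial_c$. Applying this commutator to $Q$ gives
$$K_{xy}\big[(\eta_xb_x-s_xQ')-(\eta_yb_y-s_yQ')\big]+w_x\eta_y-w_y\eta_x=0 .$$
By Lemma 3.5, at generic points of $\mathbb T_S$ there are numbers $\kappa_1,\delta_1$ with
$$\eta_x=\kappa_1w_x,\qquad \kappa_1\rho_x-s_xQ'=\delta_1\qquad(x\in S).\tag{3.6}$$

Next, put $\Psi=L_{xy}F+K_{xy}\beta(c)Q-w_xw_yQ'$, which is symmetric in $x$ and $y$. The right side of (3.2) equals $\Psi+K_{xy}b_xR_x+w_xR_y$ at $c=a_x$. So, for all $\nu$,
$$\begin{aligned}0={}&\Psi(\nu,a_x)-\Psi(\nu,a_y)+K_{xy}\big[b_xR_x(\nu,a_x)-b_yR_y(\nu,a_y)\big]\\&+w_xR_y(\nu,a_x)-w_yR_x(\nu,a_y).\end{aligned}$$
Differentiate this identity at a generic point of $\mathbb T_S$, with $x,y\in S$. By (3.5), the bracket contributes nothing, and we obtain $\Psi'=w_x\eta_y+w_y\eta_x$. That is,
$$D_xD_yQ+W_{xy}Q+K_{xy}(\beta Q)'-w_xw_yQ''=2\kappa_1w_xw_y .$$

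On the other hand, $D_xQ=R_x-w_xQ'$ identically, and (3.5) gives $D_yQ'=-\eta_y-w_yQ''$. Therefore
$$D_yD_xQ=K_{xy}(\eta_xb_x-s_xQ')-w_xD_yQ'=K_{xy}\delta_1+\kappa_1w_xw_y+w_xw_yQ''.$$
Subtracting the last two displays, we find
$$W_{xy}Q=\kappa_1w_xw_y-K_{xy}\big[\delta_1+(\beta Q)'\big].\tag{3.7}$$

**c) The function $\beta$ is affine.** Suppose first that $Q'=0$ on $\mathbb T$. Then $D_xQ=0$ on $\mathbb T$, and (3.6) gives $\kappa_1=\delta_1=0$. Parametrize $\mathbb T$ by $(c,P)$, and let $B(c,P)$ be the restriction of $Q$. By (3.7),
$$\frac{\partial B}{\partial c}=0,\qquad \frac{\partial B}{\partial P_{xy}}=-K_{xy}\,\beta'(c)\,B\qquad(x\ne y).\tag{3.8}$$
Since $B$ is not identically zero, $\beta'$ is constant.

The remaining case is covered by the following lemma, proved in Appendix A.2.

**Lemma 3.6.** If $Q'$ is not identically zero on $\mathbb T$, then the normalized index is $a=c_0+C\sigma^q\phi((m-T)/\sigma)$ for some constants $c_0,C,q,T$.

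The function $\sigma^{-1}\phi((m-T)/\sigma)$ is caloric, so (3.1) holds in this case too. ∎

## 4 Applications to popular sampling rules

### 4.1 Confidence bounds and contour criteria

Many indices in use are homogeneous in $(m-T,\sigma)$. For these, Theorem 3.1 reduces to an ordinary differential equation. Write $t=(m-T)/\sigma$. In this subsection, primes denote derivatives in $t$.

**Corollary 4.1.** Let $d\ge6$ and $a=\sigma^qe^{\psi(t)}$, where $q\ne0$ and $\psi$ is analytic on an interval. If a regular functional generates $a$, then there are constants $\lambda,\mu$ such that
$$\psi''+t\psi'=\lambda\psi'^2+\mu.\tag{4.1}$$

*Proof.* For the equivalent index $\log a$, we have $A=\psi''+t\psi'-q$ and $\rho=\psi'^2$. By Theorem 3.1, $A$ is an affine function of $\rho$ along some arc of a level curve. Since $q\neq0$, the variable $t$ is not constant on this arc. Analyticity extends the relation to the whole interval. ∎

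**Proposition 4.2.** Let $d\ge6$. No regular functional generates any of the following:

i) the upper confidence bound $m+\gamma\sigma$ with $\gamma\ne0$, or the straddle index $\gamma\sigma-|m-T|$ with $\gamma>0$;

ii) the contour index $\mathrm E(\gamma^q\sigma^q-|Y-T|^q)_+$ with $\gamma,q>0$;

iii) the weighted EI index $\sigma\big(\omega t\Phi(t)+(1-\omega)\phi(t)\big)$ of [20], with $T=M$, $\omega\in(0,1]$ and $\omega\ne\frac12$.

*Proof.* i) On a suitable open set, both indices have $\psi=\log(t+\gamma)$, with $T=0$ for the first. Then $\psi''+t\psi'=-\psi'^2+1-\gamma\psi'$. This contradicts (4.1), because $\psi'$ is not constant.

ii) Here $e^{\psi(t)}=\int(\gamma^q-|y|^q)_+\phi(y-t)\,dy$. So $\psi'=-t+n(t)$, where $n(t)$ is the mean of the probability density proportional to the integrand. The derivative $n'(t)$ is the variance of this density, and is bounded. Also $n(t)\to\gamma$ as $t\to\infty$. Equation (4.1) reads
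$$-t^2+tn=\lambda(t^2-2tn)+O(1).$$
This forces $\lambda=-1$ and then $tn=O(1)$, a contradiction.

iii) Let $g=e^\psi$ on $t>0$. As $t\to\infty$, the function $g-\omega t$ and its derivatives decay faster than any power. So (4.1) forces $\mu=1$ and $\lambda=-1$, that is, $g''+tg'-g=0$. But $g''+tg'-g=-2(1-2\omega)\phi$. ∎

By Remark 2.4, the conclusion is unchanged when $\gamma$ depends on the step number, as it does in [21].

### 4.2 The U rule

The U rule [11] minimizes $|m-T|/\sigma$. Equivalently, it evaluates the point most likely to be misclassified. It is one of the pointwise rules that [2] sets against SUR strategies, but it is itself one, in the full sense of [1].

**Proposition 4.3.** Under Standing assumptions 2.1, the U rule is the SUR strategy of a non-negative functional with the supermartingale property.

*Proof.* Let
$$\mathcal H_1(\nu)=\Delta(\nu)\prod_{x\in O(\nu)}(m_x-T)^2 .$$
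As in Proposition 3.2, its criterion at an unobserved point is $\mathcal H_1(\nu)\big(1+(m_x-T)^2/v_x\big)$. Since $\mathcal H_1>0$ almost surely along the design, this criterion ranks the unobserved points as the U rule does.

Let $N(\nu)=\int\|f-T\|^{2d}\,\nu(df)$, with the Euclidean norm, and let $n(\nu)=d-|O(\nu)|$. The inequalities of Hadamard and Jensen give $0\le\mathcal H_1\le N$. Set $\mathcal H=\mathcal H_1+nN$.

Conditioning preserves $N$ on average. An evaluation at a point with $v_x>0$ lowers $n$ by at least one, so $J_x\le N+(n-1)N\le\mathcal H$. If $v_x=0$, then $J_x=\mathcal H$. Thus $\mathcal H$ has the supermartingale property.

For a non-degenerate prior, a new evaluation lowers $n$ by exactly one. The term $nN$ therefore does not affect the ranking of unobserved points. These are all preferred to observed points, because $\mathcal H_1>0$. ∎

Proposition 3.2 also covers the targeted mean square error, with $p=2$ and $u$ Gaussian, and the probability of exceeding a fixed target, with $u$ an indicator.

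### 4.3 Improvement criteria

Let $u$ be continuous, non-decreasing, of at most exponential growth, zero on $(-\infty,0]$ and not identically zero. The associated *improvement rule* maximizes $\mathrm E_n\,u(\xi(x)-M_n)$, where $M_n$ is the best observed value.

For fixed $M_n$ this index is caloric, so Theorem 3.1 does not exclude it. However, a posterior distribution does not record the order of the observations. As in [12], this constrains any single functional that is meant to work whichever point was observed first.

**Theorem 4.4 (uniqueness of the criterion).** Let $d\ge6$, and suppose that a regular functional generates the index $h(m,v)=u_*(m-M,v)$, for some $M\in\mathbb R$. Then there is a function $B(K)<0$ such that $J_x-J_y=B(K)\,(h_x-h_y)$ for all non-degenerate laws and all $x,y$.

*Proof.* We have $\partial_mh>0$ and $A=0$. We first check that $\rho$ is not a function of $h$ on any open set. Otherwise, some transform of $h$ has $m$-derivative $1/\sigma$, so that $h=g(t)$ with $t=(m-k(v))/\sigma$. The heat equation becomes
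$$g''(t)/g'(t)+t=-2\sigma k'(v).$$
Both sides must be constant, which gives $h=c_0+C\,\Phi((m-T)/\sigma)$. By analyticity this holds everywhere. Letting $v\to0$ contradicts the continuity of $u$.

We can therefore choose a base point satisfying condition ii) of Lemma 3.4, and (3.4) holds with $\beta=0$. The case of Lemma 3.6 is excluded, since $h$ is increasing in $m$ on all of $\mathbb R$. By (3.8), the restriction of $Q$ to $\mathbb T$ is a function $B$ of the diagonal of $P$ alone.

The family $(J_x-Bh_x)$ is then admissible, because $L_{xy}h_j=0$ for all $j$ and $L_{xy}$ does not differentiate the diagonal of $P$. Its first-order term on $\mathbb T$ vanishes. Lemma 3.4 ii) gives the stated formula near $\nu_0$. Consequently the analytic identity
$$(J_x-J_y)(m,K)\,(h_1-h_2)(\tilde m,K)=(J_1-J_2)(\tilde m,K)\,(h_x-h_y)(m,K)$$
holds for all $(m,\tilde m,K)$, which gives the formula everywhere. The sign of $B$ follows from Definition 2.3. ∎

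**Theorem 4.5.** Let $d\ge7$. The following are equivalent.

i) There is a functional $\mathcal H$ which, after any first observation $\xi(x)=z$, is regular and generates the index $u_*(m-z,v)$, and whose value after any two evaluations is integrable under every non-degenerate prior.

ii) For some $C>0$ and $\lambda\in\mathbb R$, we have $u(y)=C(e^{\lambda y}-1)/\lambda$ for $y\ge0$, read as $Cy$ if $\lambda=0$.

In that case, one non-negative functional with the supermartingale property generates the rule at every step after the first.

*Proof.* Assume ii), and let $g(z)=e^{\lambda z}/\lambda$, or $g(z)=z$ if $\lambda=0$. Then $u(z-M)=Ce^{-\lambda M}(g(z)-g(M))_+$. The EI functional of [1] applied to $g(\xi)$, whose value after $n\ge1$ observations is $\mathrm E_n\,g(\max\xi)-g(M_n)$, has all the required properties.

Now assume i), and consider the priors $\mathcal N(m,I)$ with $m_4=\dots=m_d=0$.

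**a) Comparing orders of observation.** Let $J_{xy}=J_{yx}$ be the expected value of $\mathcal H$ after evaluations at $x$ and $y$. Write $\xi_x=\xi(x)$. Theorem 4.4, applied conditionally on $\xi_1$, gives a measurable function $B_1<0$, independent of $m$, such that
$$J_{12}-J_{13}=\mathrm E\big[B_1(\xi_1)\big(u(\xi_2-\xi_1)-u(\xi_3-\xi_1)\big)\big].\tag{4.2}$$

To check absolute convergence, take $r>\max(|m_2|,|m_3|)$. The probability that a real number $y$ lies between $\xi_2$ and $\xi_3$ is at most a constant times $\Phi(y+r)-\Phi(y-r)$. Integrating against the Stieltjes measure of $u$ gives
$$\mathrm E\,|u(\xi_2-z)-u(\xi_3-z)|\le C\,\big[u_*(r-z,1)-u_*(-r-z,1)\big].$$
The bracket multiplied by $|B_1(z)|$ is the absolute difference of two second-step criteria, for the means $(m_2,m_3)=(r,-r)$. It is integrable under the law of $\xi_1$ by assumption.

Add (4.2) to its two cyclic permutations. The left sides cancel, so the function
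$$\Lambda(z_1,z_2,z_3)=\sum_{\text{cyclic}}B_1(z_1)\big[u(z_2-z_1)-u(z_3-z_1)\big]$$
has mean zero under every $\mathcal N(m,I_3)$. By uniqueness of Laplace transforms, $\Lambda=0$ almost everywhere.

**b) A functional equation.** Fix a typical $z_3$. Since $u(z_1-z_2)=0$ when $z_2>z_1$, there are functions $f_1,f_2$ with
$$B_1(z_1)\,u(z_2-z_1)=f_1(z_1)+f_2(z_2)\qquad\text{for almost all }z_2>z_1 .$$
Given $\delta>0$, subtract these identities at two typical values $z_1$ and $z_1-\delta$. By continuity of $u$ and $u(0)=0$, there is a number $k(\delta)$ such that
$$u(y+\delta)=u(\delta)+k(\delta)\,u(y)\qquad\text{for all }y\ge0 .$$
Exchanging $y$ and $\delta$ shows that $k=1+\lambda_0u$ for some constant $\lambda_0$. If $\lambda_0=0$, then $u$ is additive on $[0,\infty)$, hence linear. Otherwise $k(y+\delta)=k(y)k(\delta)$, so $k(y)=e^{\lambda y}$. Both cases give ii). ∎

In particular, $u(y)=y_+^q$ qualifies only for $q=1$, and $u(y)=(y-\gamma)_+$ does not qualify for any $\gamma>0$.

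**Remark 4.6.** The probability of improvement corresponds to $u=\mathbf 1_{(0,\infty)}$, for which the proof of Theorem 4.4 does not apply. Step a) still shows that it is not the expected gain of any functional integrable after two evaluations. Indeed, we would have $B_x\equiv-1$, and then $|\Lambda|=1$ almost everywhere. This is compatible with [16], where the target is a parameter of the loss and is reset at each step. We do not know whether a single functional can select the same points as this rule.

## Appendix A: Technical proofs

### A.1 Proof of Lemma 3.4

Suppose that the $J_x$ do not all coincide. Expand their differences in powers of the variables $a_j-a_1$, with coefficients analytic on $\mathbb T$. Let $r$ be the lowest degree that occurs. By assumption, $r\ge2$.

Choose a generic point $(\theta,P)$ of $\mathbb T$, as close to $\nu_0$ as needed below. For $\vartheta\in\mathbb R^d$, put
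$$\varepsilon_x(\vartheta)=b_x(K\vartheta)_x,\qquad \Gamma_{xy}(\vartheta)=\lim_{t\to0}t^{-r}(J_x-J_y)(\theta+t\vartheta,P).$$
The $\Gamma_{xy}$ are homogeneous polynomials of degree $r$ in the differences $\varepsilon_i-\varepsilon_j$, and are not all zero. Since $W_{xy}(J_x-J_y)$ vanishes to order at least $r-1$ on $\mathbb T$, admissibility gives $D_xD_y\Gamma_{xy}=0$, where now $D_x=\partial/\partial\vartheta_x$.

A monomial therefore has the same coefficient in $\Gamma_{x1}$ for all $x$ such that $\vartheta_x$ divides it. Subtract this common coefficient from that monomial in every $\Gamma_{x1}$. We obtain homogeneous polynomials $q_x$ of degree $r$ with
$$\Gamma_{xy}=q_x-q_y,\qquad D_xq_x=0 .$$

Let $n$ be the vector with $\varepsilon_x(n)=1$ for all $x$. The $\Gamma_{xy}$ are invariant along $n$, so the derivative of $q_x$ along $n$ does not depend on $x$. This derivative is thus independent of every variable. It is homogeneous of degree $r-1\ge1$, so it vanishes. Hence each $q_x$ is invariant along $n$ and along the basis vector $e_x$.

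*Case i).* We have $q_x\le q_y$ wherever $x$ is the unique maximizer of $\varepsilon$. Take $\vartheta$ with $\varepsilon(\vartheta)$ close to $(1,2,\dots,d)$, and set $\vartheta^k=\vartheta+d\sum_{x\le k}n_xe_x$.

For diagonal $K$, we have $\varepsilon_j(\vartheta^k)=\varepsilon_j(\vartheta)+d\,\mathbf 1_{j\le k}$. So, near $\nu_0$, the unique maximizer of $\varepsilon$ is $d$ at $\vartheta$, and is $k$ at $\vartheta^k$. It follows that
$$q_d(\vartheta)\le q_1(\vartheta)=q_1(\vartheta^1)\le q_2(\vartheta^1)=q_2(\vartheta^2)\le\dots\le q_d(\vartheta^d)=q_d(\vartheta),$$
where the last equality holds because $\vartheta^d-\vartheta$ is a multiple of $n$. Thus $q_1=q_d$ on an open set, hence everywhere. Relabeling the points shows that all the $q_x$ coincide, a contradiction.

*Case ii).* Let $\pi_{xy}$ be the projection onto $\{\varepsilon_x=\varepsilon_y\}$ along $e_x$. Since $q_x=q_y$ on this hyperplane, $q_x=q_y\circ\pi_{xy}$.

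For distinct $x,y\ge2$, the polynomial $q_1$ is therefore invariant under the linear map $\Pi$ that $\pi_{y1}\pi_{xy}\pi_{1x}$ induces on $\mathbb R^d/\mathbb Re_1$. This map fixes a hyperplane pointwise, namely the image of $\{\varepsilon_1=\varepsilon_x=\varepsilon_y\}$. Its remaining eigenvalue $\lambda$ is its determinant, and
$$|\lambda|=\prod_{(i,j)\in\{(1,x),(x,y),(y,1)\}}\left|\frac{w_j-b_iK_{ij}}{w_i-b_jK_{ij}}\right| .$$
At a diagonal $K$, the derivative of $\log|\lambda|$ with respect to $K_{ij}$ is $(\rho_j-\rho_i)/(w_iw_j)$. It is non-zero when $v_i\ne v_j$. Hence $|\lambda|\ne1$ at a generic point, and then $q_1$ is invariant along the eigenvector for $\lambda$.

At $\nu_0$, the map $\Pi$ exchanges $\varepsilon_x$ and $\varepsilon_y$, and this eigenvector is $e_x-e_y$. Near $\nu_0$, these eigenvectors and $n$ therefore span $\mathbb R^d/\mathbb Re_1$. So $q_1=0$, and $q_x=q_1\circ\pi_{x1}=0$ for all $x\ge2$, a contradiction. ∎

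### A.2 Proof of Lemma 3.6

Here $Q'\ne0$ at generic points of $\mathbb T$. As in step a) of Section 3.3, relation (3.6) gives $s=\alpha_1(a)\rho+\beta_1(a)$ with $\alpha_1,\beta_1$ analytic. It then gives $\kappa_1=\alpha_1Q'$ and $\delta_1=-\beta_1Q'$ on every $\mathbb T_S$ with $|S|\ge5$.

Fix $x\ne y$. With $\alpha_1,\beta_1,\beta$ evaluated at $c$, define
$$\omega=\alpha_1w_xw_y+K_{xy}(\beta_1-\beta),\qquad \hat W=W_{xy}-\omega\,\partial_c,\qquad E=\hat WQ+K_{xy}\beta'Q .$$
By (3.7), $E$ vanishes on $\mathbb T_{\mathbb X\setminus\{j\}}$ for each $j\notin\{x,y\}$. This uses $d\ge6$. On $\mathbb T$ we therefore have
$$dE=\zeta_x\,d(a_x-c)+\zeta_y\,d(a_y-c)$$
for some numbers $\zeta_x,\zeta_y$.

For $j\notin\{x,y\}$, the definition of $E$ gives, on $\mathbb T$,
$$V_jE=\hat WR_j+[V_j,\hat W]Q+K_{xy}\beta''w_jQ .$$
Using (2.1), (3.5) and $[D_j,W_{xy}]=K_{xj}D_y+K_{yj}D_x$, we compute
$$\begin{aligned}
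V_jE&=\zeta_x(b_xK_{xj}-w_j)+\zeta_y(b_yK_{yj}-w_j),\\
\hat WR_j&=\alpha_1Q'w_j\big(\omega-2K_{xj}K_{yj}(\partial_va)_j\big),\\
[V_j,\hat W]Q&=-Q'\big[K_{xj}w_y(1+\alpha_1s_x)+K_{yj}w_x(1+\alpha_1s_y)+w_j\omega'-2K_{xj}K_{yj}(\partial_vw)_j\big],
\end{aligned}$$
where $\partial_v$ is taken at fixed $m$. Put $\chi=\alpha_1(a)\,w\,\partial_va-\partial_vw$. Collecting terms yields
$$C_xK_{xj}+C_yK_{yj}+C_0w_j+2Q'K_{xj}K_{yj}\chi_j=0,\tag{A.1}$$
with coefficients that do not depend on $j$:
$$C_x=\zeta_xb_x+Q'w_y(1+\alpha_1s_x),\qquad C_0=-\zeta_x-\zeta_y+Q'(\omega'-\alpha_1\omega)-K_{xy}\beta''Q,$$
and $C_y$ defined symmetrically.

Take four values of $j$. By (A.1), the matrix with rows $(K_{xj},K_{yj},w_j,K_{xj}K_{yj}\chi_j)$ is singular. Its determinant is a polynomial in eight free entries of $K$, so it vanishes identically. Evaluating it with $(K_{xj},K_{yj})$ equal to $(0,0),(1,0),(0,1),(1,1)$ shows that $\chi=0$.

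The first three columns are generically independent, so $C_x=C_y=C_0=0$. Eliminate $\zeta_x$ and $\zeta_y$, using $1/b=w/\rho$. This gives
$$Q'w_xw_y\,\Xi_{xy}=K_{xy}\,\Theta,\qquad \Xi_{xy}=(1+\alpha_1\beta_1)\Big(\frac1{\rho_x}+\frac1{\rho_y}\Big)+\alpha_1^2+\alpha_1',$$
where $\Theta=\beta''Q-Q'\big[(\beta_1-\beta)'-\alpha_1(\beta_1-\beta)\big]$ does not depend on $x,y$.

Thus $K_{13}w_2\Xi_{12}=K_{12}w_3\Xi_{13}$. Since $K_{12}$ and $K_{13}$ vary freely, $\Xi_{12}=0$. Since $\rho$ varies along level curves, we obtain $\alpha_1\beta_1=-1$ and $\alpha_1'=-\alpha_1^2$. Hence $\alpha_1=1/(c-c_0)$ for some constant $c_0$.

Let $\psi=\log|a-c_0|$. The relations $s=\alpha_1\r+\beta_1$ and $\chi=0$, in which $\r$ stands for $\rho$, become
$$v\,\partial_m^2\psi=-1,\qquad \partial_v(v\,\partial_m\psi)=0 .$$
So $\psi=-(m-T)^2/(2v)+k(v)$ for a constant $T$ and a function $k$. Then $A/(a-c_0)=-1-2v\,dk/dv$. The left side depends only on $a$ by (3.4), and the right side only on $v$. Both are therefore constant, and $k$ is an affine function of $\log v$. ∎

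## References

1. J. Bect, F. Bachoc and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25(4A), 2019. arXiv:1608.01118.
2. J. Bect, D. Ginsbourger, L. Li, V. Picheny and E. Vazquez. Sequential design of computer experiments for the estimation of a probability of failure. *Stat. Comput.* 22, 2012.
3. B. Bichon, M. Eldred, L. Swiler, S. Mahadevan and J. McFarland. Efficient global reliability analysis for nonlinear implicit performance functions. *AIAA J.* 46, 2008.
4. S. Bikhchandani and U. Segal. Transitive regret. *Theoret. Econ.* 6, 2011.
5. B. Bryan et al. Active learning for identifying function threshold boundaries. *NIPS*, 2005.
6. N. Cheng, L. Papenmeier, S. Becker and L. Nardi. A unified framework for entropy search and expected improvement in Bayesian optimization. arXiv:2501.18756, 2025.
7. C. Chevalier. *Fast uncertainty reduction strategies relying on Gaussian process models.* PhD thesis, University of Bern, 2013.
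8. C. Chevalier, V. Picheny and D. Ginsbourger. KrigInv: an efficient and user-friendly implementation of batch-sequential inversion strategies based on kriging. *Comput. Statist. Data Anal.* 71, 2014.
9. J. S. Chipman. The ordering of portfolios in terms of mean and variance. *Rev. Econ. Stud.* 40, 1973.
10. M. H. DeGroot. Uncertainty, information, and sequential experiments. *Ann. Math. Statist.* 33, 1962.
11. B. Echard, N. Gayton and M. Lemaire. AK-MCS: an active learning reliability method combining kriging and Monte Carlo simulation. *Struct. Saf.* 33, 2011.
12. A. Frankel and E. Kamenica. Quantifying information and uncertainty. *Amer. Econ. Rev.* 109, 2019.
13. R. Garnett. *Bayesian Optimization.* Cambridge University Press, 2023.
14. Z. Huang, F. Bickford Smith and T. Rainforth. Loss-driven Bayesian active learning. arXiv:2604.11995, 2026.
15. D. Jones, M. Schonlau and W. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13, 1998.
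16. W. Neiswanger, L. Yu, S. Zhao, C. Meng and S. Ermon. Generalizing Bayesian optimization with decision-theoretic entropies. arXiv:2210.01383, 2022.
17. P. Ranjan, D. Bingham and G. Michailidis. Sequential experiment design for contour estimation from complex computer codes. *Technometrics* 50, 2008.
18. M. Schonlau, W. Welch and D. Jones. Global versus local search in constrained optimization of computer models. *IMS Lecture Notes Monogr. Ser.* 34, 1998.
19. M. Shewry and H. Wynn. Maximum entropy sampling. *J. Appl. Stat.* 14, 1987.
20. A. Sóbester, S. Leary and A. Keane. On the design of optimization strategies based on global response surface approximation models. *J. Global Optim.* 33, 2005.
21. N. Srinivas, A. Krause, S. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inform. Theory* 58, 2012.
22. W. Whiteley. Some matroids from discrete applied geometry. *Contemp. Math.* 197, 1996.
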